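\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Reusing Mini-Batches Improves\\ the Compute Efficiency of Heavy Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In noiseless Gaussian linear regression with a fresh mini-batch at every step, heavy ball (HB) needs order $\Tr(H)/\lmin$ gradient queries per constant factor of error, as many as SGD \citep{morwani}. We ask whether the freshness of the data is itself the obstacle. We keep each batch of size $B$ for a geometric number of steps with mean $\tau$, discard the exponentially rare batches of abnormally large norm, and charge every repeated gradient in full.

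We determine the optimal mean-square rate of constant-parameter HB for every spectrum, $B$ and $\tau\ge2$, up to a factor $\log\tau$ and constant factors in $B$. On the compute efficiency frontier, $\Tr(H)$ is replaced by
$\min_{1\le\tau\le\sqrt\kappa}\sum_i\min\{\tau\lambda_i,\lmax/\tau\}$.
This can be polynomially better than both fresh sampling and training on one fixed batch, whereas SGD gains nothing from reuse. For $\lambda_i\asymp i^{-a}$ the bounds match up to constants, and reuse helps exactly when $a>2$. The serial runtime then falls as $B^{-a/2}$ instead of $B^{-1}$, and the critical batch size drops from $d^{a/2}$ to $d$. Both bounds come from an exact variational criterion for the stability of HB on the correlated stream.
\end{abstract}

\section{Introduction}

Heavy ball \citep{polyak} solves a quadratic with condition number $\kappa$ in order $\sqrt\kappa$ exact gradient steps. With sampled gradients, this speedup has to be paid for by a large batch. Morwani et al.\ \citep{morwani} quantify the price for consistent linear regression with Gaussian covariates of covariance $H$. At batch size $B$, every tuning of HB needs at least order
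\begin{equation}\label{eq:fresh}
\sqrt\kappa+\frac{\Tr(H)}{B\lmin}
\end{equation}
steps per constant factor of error. Momentum therefore shortens the run but leaves the number of gradient queries where SGD had it.

This bound counts gradient queries, and it assumes that each query is made on a new sample. The assumption looks generous to the algorithm. Repeating a batch, known as data echoing \citep{choi,agarwal}, is normally a concession to a slow data pipeline, and guarantees for correlated data normally deteriorate with the mixing time \citep{nagaraj,beznosikov}. We ask the opposite question:
\begin{center}
\emph{If fresh samples are free, can HB save computation by declining to use them?}
\end{center}

There is a heuristic reason to think so. At its largest step size, HB is a collection of weakly damped oscillators with frequencies $\nu_i\approx\sqrt{\lambda_i/\lmax}$. Fresh batches drive them with white noise, and direction $i$ contributes $\lambda_i$ to the trace in \eqref{eq:fresh}. Holding each batch for about $\tau$ steps multiplies the noise power at frequency $\nu$ by about $\tau/(1+\tau^2\nu^2)$. The contribution of direction $i$ should then become $\min\{\tau\lambda_i,\lmax/\tau\}$, which is larger for flat directions and smaller for sharp ones. This calculation ignores that the iterate adapts to the batch it is holding. We give a non-perturbative analysis that confirms the prediction and identifies its range of validity.

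\subsection{Contributions}

We use the accounting of \citep{morwani}. Let $\alpha(B,\tau)$ be the best mean-square contraction gap of HB at batch size $B$ and mean reuse $\tau$. Serial runtime is $1/\alpha$, compute is $B/\alpha$, and compute efficiency (CE) is $\alpha/B$. Theorems~\ref{thm:upper} and~\ref{thm:lower} bound the serial runtime from both sides in terms of
\begin{equation}\label{eq:F}
F(b,\tau):=\sqrt\kappa+\tau+\frac{\Tr_{b,\tau}(H)}{b\,\lmin},
\qquad
\Tr_{b,\tau}(H):=\sum_{i\le b}\min\Bigl\{\tau\lambda_i,\frac{\lmax}{\tau}\Bigr\}+\sum_{i>b}\tau\lambda_i ,
\end{equation}
where $b>0$ is a constant multiple of $B$. Thus only about $B$ leading directions receive the predicted discount. For bounded $\tau$, $F$ has the order of \eqref{eq:fresh}.

\begin{center}
\textbf{Momentum and reuse together improve the CE frontier, although neither does so alone.}
\end{center}

Corollary~\ref{cor:frontier} gives the new frontier for arbitrary spectra. As an example, let $H$ have one eigenvalue $\kappa$ and $d-1$ eigenvalues $1$, with $d\le\kappa$. Fresh sampling costs order $\kappa$ queries. Training on one fixed batch requires $B\ge d$ and costs order $d\sqrt\kappa$. Intermediate reuse costs order $\sqrt{\kappa d}$, with a batch of constant size.

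\begin{center}
\textbf{For power laws, reuse gives superlinear batch-size scaling exactly when $a>2$.}
\end{center}

Table~\ref{tab:power} lists the regimes for $a>2$. For $a\le2$, no choice of $\tau$ beats \eqref{eq:fresh} by more than a constant factor.

\begin{table}[ht]
\centering\small
\begin{tabular}{llcc}
\toprule
Algorithm & Reuse regime & Serial runtime & Compute efficiency\\
\midrule
SGD & any $\tau\ge 2$ & $\gtrsim d^a$ & $\lesssim B^{-1}d^{-a}$\\
HB & fresh batches \citep{morwani} & $\gtrsim d^aB^{-1}$ & $\lesssim d^{-a}$\\
\midrule
HB & $2\le\tau\lesssim B^{a/2}$ & $d^aB^{-1}\tau^{2/a-1}$ & $\tau^{1-2/a}d^{-a}$\\
HB & $\tau\gtrsim B^{a/2}$ & $d^aB^{-a}\tau$ & $\tau^{-1}B^{a-1}d^{-a}$\\
HB & best $\tau\asymp B^{a/2}$ & $d^aB^{-a/2}$ & $B^{a/2-1}d^{-a}$\\
\bottomrule
\end{tabular}
\caption{Rates for $\lambda_i\asymp i^{-a}$ with $a>2$ and $B\le d/6$. The last three rows are matching upper and lower bounds.}
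\label{tab:power}
\end{table}

\section{Related Work}

\paragraph{Momentum with independent batches.}
Kidambi et al.\ \citep{kidambi} construct instances on which HB does not improve on SGD. The closest work to ours, and the source of our model, is \citep{morwani}, which proves \eqref{eq:fresh} for all Gaussian spectra. Acceleration at large batch sizes is proved in \citep{lee,bollapragada}. Garg and Derezi\'nski \citep{garg} obtain a speedup proportional to $B$ under weak noise assumptions. Larger critical batch sizes under momentum are also found in \citep{wang26,everett}. These works draw batches independently. Accelerated SGD \citep{jain} saves compute by changing the update rule, while we keep the HB update and change the stream.

\paragraph{Repeated and correlated data.}
Agarwal et al.\ \citep{agarwal} analyze echoed versions of several methods, including an accelerated one. They show that extra steps on old batches help for a fixed number of fresh batches. Our comparison fixes the number of gradient queries instead. Complexity bounds for Markovian data grow with the mixing time \citep{nagaraj,beznosikov}, while \eqref{eq:F} can decrease with it. Batch reuse also helps feature learning in two-layer networks \citep{dandi}, through a nonlinear mechanism.

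\paragraph{Methods that solve each batch.}
Minibatch-prox \citep{wws} and block Kaczmarz solve a subproblem on every batch. The rate of the latter is governed by the spectral tail $\sum_{i>b}\lambda_i/(b\lmin)$ and can be superlinear in the block size \citep{dr,dy}. This is the last term of \eqref{eq:F}, with $\tau$ steps spent per block, and it suggests that a two-loop method with an accelerated inner solver could reach the last row of Table~\ref{tab:power}. The fixed-batch cost $d\sqrt\kappa$ is folklore. Our results concern single-loop HB, include the regime in which its buffer remembers many batches, and come with lower bounds.

\paragraph{Stability criteria.}
Second moments conditioned on the state of the chain are standard for Markov jump linear systems \citep{costa}. With independent batches, an exact mean-square threshold for SGD is given in \citep{mulayoff}, and momentum thresholds are studied in \citep{andreyev,morwani}. The heuristic in the introduction comes from the theory of a scalar oscillator with random frequency \citep{bourret}. Lemma~\ref{lem:bias} is a Gaussian estimate of the inversion bias studied in \citep{dldm}.

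\section{Background and Preliminaries}

\paragraph{Definitions.}
The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. In statements about power laws they may also depend on $a$ and on the constants in $\lambda_i\asymp i^{-a}$. Samples are $x\sim\mathcal N(0,H)$ with labels $\ip{w^*}{x}$. We work in the eigenbasis of $H$, with eigenvalues $\lmax=\lambda_1\ge\dots\ge\lambda_d=\lmin>0$ and $\kappa=\lmax/\lmin$. For $\lambda>0$ put
\[
n(\lambda)=\#\{i:\lambda_i>\lambda\},\qquad
f(\lambda)=\sum_{\lambda_i\le\lambda}\frac{\lambda_i}{\lambda},\qquad
k(\lambda)=n(\lambda)+f(\lambda)=\sum_i\min\Bigl\{1,\frac{\lambda_i}{\lambda}\Bigr\},
\]
and $f^\sharp(\lambda)=\max_{x\ge\lambda}f(x)$. The effective dimension $k$ is continuous and nonincreasing.

\paragraph{The stream.}
A batch enters the dynamics through $X=\frac1B\sum_{j=1}^Bx_jx_j^\top=W^\top W$. The $i$th column of $W$ is $\sqrt{\lambda_i/B}\,g_i$, with independent $g_i\sim\mathcal N(0,I_B)$. Gordon's inequality gives $\E\|W\|_{\rm op}\le\sqrt{\lmax}+\sqrt{\Tr(H)/B}$ \citep[Prop.~10.1]{hmt}. Since $\|W\|_{\rm op}$ is $\sqrt{\lmax/B}$-Lipschitz in $(g_i)$, Gaussian concentration at deviation $3\sqrt{\lmax}$ yields
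\begin{equation}\label{eq:tail}
\mathbb P(\|X\|_{\rm op}>L)\le e^{-4B}<\tfrac1{50},
\qquad L:=17\bigl(\lmax+\Tr(H)/B\bigr).
\end{equation}
We discard batches with $\|X\|_{\rm op}>L$ and write $\pi$ for the law of an accepted $X$. Some such rule is needed for a mean-square analysis, because an unbounded $X$ held for a geometric time makes every tuning unstable. The stream starts from $X_0\sim\pi$. At each step it keeps its batch with probability $p=1-1/\tau$, and otherwise draws an independent one from $\pi$. Throughout, $\tau\ge2$.

The law $\pi$ is invariant under sign changes of the coordinates, so $\E_\pi\varphi(X)$ is diagonal for every bounded spectral function $\varphi$. The same holds for the unconditioned expectation $\E$. By \eqref{eq:tail}, $\E_\pi\le2\E$ on nonnegative functions, and Cauchy--Schwarz gives $\E_\pi X_{ii}\ge(1-\sqrt{3/50})\lambda_i$. Hence
\begin{equation}\label{eq:mean}
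\tfrac12H\preceq\E_\pi X\preceq2H .
\end{equation}

\paragraph{Background.}
With $e_t=w_t-w^*$, $\eta>0$ and $\beta\in[0,1)$, HB updates $m_t=\beta m_{t-1}+(1-\beta)X_te_t$ and $w_{t+1}=w_t-\eta m_t$. SGD is the case $\beta=0$. Nothing is reset when the batch changes. Equivalently,
\[
\begin{bmatrix}e_{t+1}\\e_t\end{bmatrix}=M(X_t)\begin{bmatrix}e_t\\e_{t-1}\end{bmatrix},\qquad
M=\begin{bmatrix}A&-\beta I\\I&0\end{bmatrix},\qquad
A=(1+\beta)I-\eta(1-\beta)X .
\]
Let $\Phi_t=M(X_{t-1})\cdots M(X_0)$. The contraction factor and the optimal gap are
\[
s=\limsup_{t\to\infty}\bigl(\E\|\Phi_t\|_{\rm op}^2\bigr)^{1/t},
\qquad
\alpha(B,\tau)=\sup_{\eta,\beta}\,(1-s).
\]

\section{Compute Efficiency Bounds}

\subsection{A Variational Stability Criterion}

The iterate is correlated with the current batch, so the covariance recursion of \citep{morwani} no longer closes. We work instead with vector- and matrix-valued functions of $X$ in $L^2(\pi)$, with inner product $\ip{C}{C'}=\E_\pi\Tr(C^\top C')$ and norm $\|\cdot\|$. Let $\Pi_0C=\E_\pi C$ and $\Pi_1=I-\Pi_0$. The transition operator of the stream is $P=\Pi_0+p\Pi_1$.

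For $z>0$ with $\beta z<1$, set $q_0=z$, $q_1=pz$, and
\[
h=\eta\,\frac{1-\beta}{1+\beta},\qquad Y=hX,\qquad
\theta_j=\frac{1-\beta q_j}{1+\beta q_j},\qquad
\epsilon_j=\frac{(1-q_j)(1-\beta^2q_j)}{q_j(1+\beta)^2}.
\]
For a function $C$ with values in the symmetric $d\times d$ matrices, define
\begin{equation}\label{eq:form}
\mathcal Q_z(C)=\sum_{j=0}^1\Bigl\{\theta_j\Bigl[\epsilon_j\|\Pi_jC\|^2+2\ip{\Pi_jC}{YC}-\|\Pi_j\sym(YC)\|^2\Bigr]+\theta_j^{-1}\|\Pi_j\skw(YC)\|^2\Bigr\},
\end{equation}
where $\sym$ and $\skw$ denote the symmetric and antisymmetric parts.

\begin{proposition}[Stability criterion]\label{prop:crit}
Let $z>0$ and $\beta z<1$. Then $s<1/z$ if and only if $\mathcal Q_z(C)\ge c\|C\|^2$ for some $c>0$ and all $C$. If this holds with $z\ge1$, then HB started with a zero buffer satisfies
\[
\E\|e_t\|_2^2\le\frac{2(1+z)\sqrt d}{c}\,z^{-t}\|e_0\|_2^2 .
\]
\end{proposition}

We prove convergence by completing a square in \eqref{eq:form}. We prove instability by testing \eqref{eq:form} on the resolvent of the batch, for which the antisymmetric term vanishes.

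\subsection{Arbitrary Spectra}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $H\succ0$, $B\ge1$, $\tau\ge2$ and $F=F(2^{-12}B,\tau)$. With the constant parameters in \eqref{eq:tuning}, HB has $1-s\ge1/(288F)$. From a zero buffer,
\[
\E\|w_t-w^*\|_2^2\lesssim\sqrt d\,F^3\exp\Bigl(-\frac{t}{288F}\Bigr)\|w_0-w^*\|_2^2 .
\]
\end{theorem}

By \eqref{eq:tail}, the probability that some batch is discarded during the first $t$ steps is at most $(1+t/\tau)e^{-4B}$. Markov's inequality therefore turns Theorem~\ref{thm:upper} into a high-probability guarantee for unmodified Gaussian batches, once $B$ is logarithmic in the horizon.

The loss in the lower bound is measured by
\[
\omega(\tau):=\sup_{\lambda\ge\lmax/\tau^2}\frac{k(\lambda)}{f^\sharp(\lambda)} .
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let $H\succ0$, $B\ge1$ and $\tau\ge2$. Every $(\eta,\beta)$ with $s<1$ satisfies
\[
\frac1{1-s}\gtrsim\frac{F(3B,\tau)}{\omega(\tau)},
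\qquad\text{where}\qquad
1\le\omega(\tau)\le1+\log\min\{\tau^2,\kappa\}.
\]
If $\beta=0$, then also $1/(1-s)\gtrsim\kappa+\Tr(H)/(B\lmin)$.
\end{theorem}

At $\tau=2$ the two theorems give exactly the order \eqref{eq:fresh}. The gains below thus come from long reuse, and not from discarding large batches. The last statement shows that they also require momentum.

\begin{corollary}[CE frontier with reuse]\label{cor:frontier}
Let
\[
G(H)=\frac1{\lmin}\ \min_{1\le u\le\sqrt\kappa}\ \sum_{i=1}^d\min\Bigl\{u\lambda_i,\frac{\lmax}{u}\Bigr\}.
\qquad\text{Then}\qquad
\frac{G(H)}{1+\log\kappa}\lesssim\inf_{B,\tau}\frac{B}{\alpha(B,\tau)}\lesssim G(H).
\]
If $\lambda_2=\dots=\lambda_d$ and $2\le d\le\kappa$, the infimum has order $\sqrt{\kappa d}$, and this order is attained with $B\asymp1$.
\end{corollary}

The endpoint $u=1$ gives the fresh-sample cost $\Tr(H)/\lmin$, and $u=\sqrt\kappa$ gives the fixed-batch cost $d\sqrt\kappa$. For the spiked spectrum with $d=\sqrt\kappa$, both endpoints have order $\kappa$ and the optimum has order $\kappa^{3/4}$.

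\subsection{Power-Law Spectra}

\begin{corollary}[HB with reuse on power laws]\label{cor:power}
Let $\lambda_i\asymp i^{-a}$ with $a>1$. For $B\le d/6$ and $\tau\ge2$,
\[
\frac1{\alpha(B,\tau)}\asymp d^{a/2}+d^a\Bigl(\frac{\tau^{2/a-1}}{B}+\frac{\tau}{B^a}\Bigr).
\]
For every $B\ge1$,
\[
\inf_{\tau\ge2}\frac1{\alpha(B,\tau)}\asymp d^{a/2}+\frac{d^a}{B^{\max\{1,a/2\}}} .
\]
\end{corollary}

For $a>2$, increasing the batch size up to order $d$ therefore improves serial runtime and CE at the same time. The optimal compute falls from $d^a$ to $d^{1+a/2}$. All proofs are in Appendix~\ref{app}.

\section{Discussion and Conclusions}

The compute barrier for HB on Gaussian data depends on how batches are ordered in time, and not only on their distribution. When the spectrum decays fast enough, an old batch is more useful to HB than a new one at the same cost.

We do not claim that reuse makes HB the best available method. It matches the guarantee $\sqrt{d\Tr(H)/\lmin}$ of accelerated SGD \citep{jain} on the spiked spectrum, but not on power laws. Our constants are not optimized and we report no experiments. For general spectra a logarithmic gap remains. The proofs use the reversibility of the stream, so they do not cover reuse with a fixed period. Label noise is also outside their scope.

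\appendix
\section{Analysis of Heavy Ball with Reused Batches}\label{app}

\subsection{The Moment Operators}

By reversibility, the second moment of $(e_t,e_{t-1})$ conditioned on $X_t$ evolves under $\T\Sigma=P(M\Sigma M^\top)$. Its conditional mean evolves under $\mathcal Mu=P(Mu)$. Explicitly,
\[
\T^t\Sigma=\E[\Phi_t\Sigma(X_0)\Phi_t^\top\mid X_t],
\qquad
\mathcal M^tu=\E[\Phi_tu(X_0)\mid X_t].
\]
These are bounded operators on the $L^2(\pi)$ spaces of symmetric $2d\times2d$ matrices and of vectors in $\mathbb R^{2d}$. We write $\rho(\cdot)$ for the spectral radius.

\begin{lemma}\label{lem:basic}
We have $\rho(\T)=s$, $\rho(\mathcal M)\le\sqrt s$ and $s\ge\max\{\beta,p\}$. If $s<1$, then $\eta(1-\beta)L\le5$.
\end{lemma}

\begin{proof}
Let $a_t=\E\|\Phi_t\|_{\rm op}^2$ and $\varrho=\esssup_X\rho(M(X))$. Since $\det\Phi_t=\beta^{dt}$, we have $a_t\ge\beta^t$. The event that the first batch is kept throughout gives $a_t\ge p^t\E_\pi\rho(M)^{2t}$, so $s\ge p\varrho^2$.

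The matrix $M(X)$ is orthogonally similar to a direct sum of $2\times2$ blocks, one for each eigenvalue $x$ of $X$. Such a block has trace $1+\beta-\eta(1-\beta)x$ and determinant $\beta$. Under $\pi$, eigenvalues arbitrarily close to $0$ and to $L$ occur with positive probability. The former give $\varrho\ge1$, so $s\ge p$. If $s<1$, then $\varrho^2<1/p\le2$, and the latter give $\eta(1-\beta)L\le2+2\sqrt2<5$.

Let $c_t=p^t\esssup_X\|M(X)^t\|_{\rm op}^2$. Triangularizing the blocks gives $\|M^t\|_{\rm op}\le\varrho^t+t\varrho^{t-1}\|M\|_{\rm op}$, so $\limsup c_t^{1/t}\le s$. Splitting the product at the first redraw, or at the last one, shows that
\[
\E[\|\Phi_t\|_{\rm op}^2\mid X_0]\le D_t
\quad\text{and}\quad
\E[\|\Phi_t\|_{\rm op}^2\mid X_t]\le D_t,
\qquad D_t:=2\sum_{j=0}^tc_ja_{t-j}.
\]
By Cauchy--Schwarz, $|\ip{\Sigma'}{\T^t\Sigma}|\le D_t\|\Sigma'\|\|\Sigma\|$ and $\|\mathcal M^tu\|^2\le D_t\|u\|^2$. As $\limsup D_t^{1/t}\le s$, we get $\rho(\T)\le s$ and $\rho(\mathcal M)\le\sqrt s$. Finally, $a_t\le\ip{I}{\T^tI}$ gives $s\le\rho(\T)$.
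\end{proof}

\subsection{Proof of Proposition~\ref{prop:crit}}

\paragraph{Reduction to a self-adjoint operator.}
Put $Q=zP$, and define the self-adjoint maps $\mathcal SC=\frac12(AC+CA)$ and $\mathcal KC=\frac12(AC-CA)$. Then $AC=\mathcal SC+\mathcal KC$ and $ACA=(\mathcal S^2-\mathcal K^2)C$. Write $\Sigma=\left[\begin{smallmatrix}C&J\\J^\top&V\end{smallmatrix}\right]$. The equation $(I-z\T)\Sigma=\Psi$ reads
\begin{align*}
C-Q\bigl(ACA-\beta AJ-\beta J^\top A+\beta^2V\bigr)&=\Psi_{11},\\
J+\beta QJ^\top-Q(AC)&=\Psi_{12},\\
V-QC&=\Psi_{22}.
\end{align*}
Because $\beta z<1$, the last two equations can always be solved uniquely for $J$ and $V$. When $\Psi_{12}=\Psi_{22}=0$ they give $V=QC$ and
\[
\sym J=Q(I+\beta Q)^{-1}\mathcal SC,
\qquad
\skw J=Q(I-\beta Q)^{-1}\mathcal KC .
\]
Since $AJ+J^\top A=2\mathcal S\sym J+2\mathcal K\skw J$, the Schur complement acting on $C$ is $Q\mathcal E_z$, where
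\[
\mathcal E_z=Q^{-1}-\beta^2Q-\mathcal S\Theta\mathcal S+\mathcal K\Theta^{-1}\mathcal K,
\qquad
\Theta=(I-\beta Q)(I+\beta Q)^{-1}=\theta_0\Pi_0+\theta_1\Pi_1 .
\]
Thus $I-z\T$ is invertible exactly when the self-adjoint operator $\mathcal E_z$ is. Substituting $A=(1+\beta)(I-Y)$ and $q_j^{-1}-\beta^2q_j=(1+\beta)^2\theta_j(1+\epsilon_j)$ gives
\[
\ip{C}{\mathcal E_zC}=(1+\beta)^2\mathcal Q_z(C).
\]

\paragraph{Necessity.}
If $zs<1$, then $\mathcal E_{z'}$ is invertible for all $z'\in(0,z]$. The bottom of its spectrum is continuous in $z'$ and never zero. It is positive for small $z'$, where $Q^{-1}\succeq I/z'$ dominates. Hence it is positive at $z$.

\paragraph{Sufficiency.}
Suppose $\mathcal E_z$ is coercive. Replace $A$ by $\sigma A$ for $\sigma\in[0,1]$, and call the resulting covariance operator $\T_\sigma$. Its reduced operator is $(1-\sigma^2)(Q^{-1}-\beta^2Q)+\sigma^2\mathcal E_z$, which is coercive. So $\mathcal R_\sigma=(I-z\T_\sigma)^{-1}$ exists and is continuous in $\sigma$.

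Let $\Omega=\{\sigma:z\rho(\T_\sigma)<1\}$. It contains $0$, because $\T_0^2=\beta^2P^2$. It is open in $[0,1]$ by upper semicontinuity of the spectral radius. To see that it is closed, let $\sigma$ be a limit point. As a limit of Neumann series, $\mathcal R_\sigma$ preserves the cone of positive semidefinite functions. For $z'>z$ close enough to $z$, so does
\[
\mathcal R'=(I-z'\T_\sigma)^{-1}=\sum_{j\ge0}\bigl((z'-z)\mathcal R_\sigma\T_\sigma\bigr)^j\mathcal R_\sigma .
\]
The identity $\mathcal R'=\sum_{j\le t}(z'\T_\sigma)^j+(z'\T_\sigma)^{t+1}\mathcal R'$ now gives $0\preceq(z'\T_\sigma)^t\Sigma\preceq\mathcal R'\Sigma$ whenever $\Sigma\succeq0$. Splitting a general $\Sigma$ into positive and negative parts shows that the powers of $z'\T_\sigma$ are bounded. Hence $\rho(\T_\sigma)\le1/z'$ and $\sigma\in\Omega$. By connectedness, $1\in\Omega$.

\paragraph{The finite-time bound.}
Start from $(e_0,e_{-1})=(u,0)$. Then $C=\sum_tz^t\,\E[e_te_t^\top\mid X_t=\cdot\,]$ solves $\mathcal E_zC=uu^\top/z$. Hence
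\[
z^t\E\|e_t\|_2^2\le\E_\pi\Tr C\le\sqrt d\,\|C\|\le\sqrt d\,\|u\|_2^2/c .
\]
A zero buffer corresponds to the state $(e_0,e_0)=(e_0,0)+(0,e_0)$. The second summand becomes $(-\beta e_0,0)$ after one step. Adding the two solutions proves the bound. \qed

\subsection{Helper Lemmas}

Let $R=(X+\lambda I)^{-1}$ and $N_\lambda=XR=I-\lambda R$. Let $N_0$ be the projection onto the range of $X$. We also write
\[
K_i=\frac1B\sum_{j\ne i}\lambda_jg_jg_j^\top,
\qquad
\ell_b=\frac1b\sum_{i>b}\lambda_i .
\]
In the next two lemmas $n,f,k$ are evaluated at $\lambda$.

\begin{lemma}[Inversion bias]\label{lem:bias}
If $k\le B/12$, then $\E[(X-H)R(X-H)]\preceq\frac{4k}{B}H$.
\end{lemma}

\begin{proof}
If $\lambda\ge\lmax$, the left side is at most
\[
\frac1\lambda\E(X-H)^2=\frac{\Tr(H)H+H^2}{\lambda B}\preceq\frac{2k}BH .
\]
Now let $\lambda<\lmax$, so that $k\ge1$. Expanding $X-H=(X+\lambda I)-(H+\lambda I)$ shows, for any $\lambda$, that the left side is diagonal with entries
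\begin{equation}\label{eq:diag}
(\lambda_i+\lambda)^2\,\E R_{ii}-(\lambda_i+\lambda).
\end{equation}
By the Schur complement formula, $R_{ii}=1/(\lambda+\lambda_i\xi)$ with $\xi=\frac1Bg_i^\top(I+K_i/\lambda)^{-1}g_i$.

Let $\tilde g$ be the projection of $g_i$ onto the orthogonal complement of $\{g_j:j\ne i,\ \lambda_j>\lambda\}$. Then $\|\tilde g\|_2^2$ is chi-squared with at least $B-n$ degrees of freedom. By Cauchy--Schwarz,
\[
\|\tilde g\|_2^4=(\tilde g^\top g_i)^2\le B\xi\cdot\tilde g^\top(I+K_i/\lambda)\tilde g .
\]
Only the columns with $\lambda_j\le\lambda$ contribute to $\tilde g^\top K_i\tilde g$, and they are independent of $\tilde g$. So the last factor has conditional mean at most $(1+f/B)\|\tilde g\|_2^2$. Therefore
\[
\E\,\xi^{-1}\le\frac{B+f}{B-n-2}=:1+\delta,
\qquad
\delta=\frac{k+2}{B-n-2}\le\frac{3k}{B-3k}\le\frac{4k}B .
\]
Since $R_{ii}$ is concave and increasing in $\xi^{-1}$, we have $\E R_{ii}\le1/(\lambda+\lambda_i/(1+\delta))$. Thus \eqref{eq:diag} is at most
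\[
\delta\lambda_i\,\frac{\lambda_i+\lambda}{\lambda_i+(1+\delta)\lambda}\le\delta\lambda_i .\qedhere
\]
\end{proof}

\begin{lemma}[Fluctuation of the resolvent]\label{lem:var}
Let $k\le B/12$ and $\bar N=\E_\pi N_\lambda$. Then
\[
\Tr(\bar N-\bar N^2)\le6f^\sharp(\lambda)
\qquad\text{and}\qquad
\|\Pi_1N_\lambda\|^2\gtrsim f^2/B .
\]
\end{lemma}

\begin{proof}
The matrix $\bar N$ is diagonal with entries in $[0,1]$, and $\bar N_{ii}\le2\lambda_i/\lambda$ by \eqref{eq:mean}. Lemma~\ref{lem:bias} and \eqref{eq:diag} give $\E R_{ii}\le4/(3\lambda_i)$, so $1-\bar N_{ii}\le3\lambda/\lambda_i$. Integrating term by term,
\[
\Tr(\bar N-\bar N^2)\le3\sum_i\min\Bigl\{\frac{\lambda_i}\lambda,\frac\lambda{\lambda_i}\Bigr\}
=6\int_\lambda^\infty f(x)\frac{\lambda\,dx}{x^2}\le6f^\sharp(\lambda).
\]

For the second bound assume $f>0$. Split $W=[W_1\ W_2]$, where $W_1$ holds the first $n$ columns. The lower diagonal block of $R$ is $R_{22}=(\lambda I+\Xi)^{-1}$, where
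\[
\Xi=W_2^\top\Gamma W_2,\qquad\Gamma=(I+W_1W_1^\top/\lambda)^{-1}.
\]
Here $0\preceq\Gamma\preceq I$ and $\Tr\Gamma^2\ge B-n\ge B/2$. Given $W_1$, the entry $\Xi_{ij}=\sqrt{\lambda_i\lambda_j}\,g_i^\top\Gamma g_j/B$ therefore has variance at least $\lambda_i\lambda_j/(2B)$.

Take two independent unconditioned batches, and mark the second with primes. Given $W_1$ and $W'$, the quantity $\psi=\|\Xi-\Xi'\|_F^2$ is a polynomial of degree four in Gaussian variables, with mean at least $\lambda^2f^2/(2B)$. The Carbery--Wright inequality \citep[Thm.~8]{cw} states that such a polynomial satisfies $\mathbb P(|\psi|\le\varepsilon\E|\psi|)\lesssim\varepsilon^{1/4}$. So $\psi\gtrsim\lambda^2f^2/B$ with probability at least $9/10$.

Applying \eqref{eq:tail} to the columns in $W_2$ gives $\|\Xi\|_{\rm op}\le17\lambda(1+f/B)\le19\lambda$ with probability at least $49/50$. Hence, with probability greater than $1/2$, the bound on $\psi$ holds, both batches are accepted, and both $\Xi$ and $\Xi'$ have norm at most $19\lambda$. On this event the identity $\Xi-\Xi'=(\lambda I+\Xi)(R'_{22}-R_{22})(\lambda I+\Xi')$ gives
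\[
\|N_\lambda-N'_\lambda\|_F^2\ge\lambda^2\|R_{22}-R'_{22}\|_F^2\ge\frac{\psi}{20^4\lambda^2}\gtrsim\frac{f^2}B .
\]
The claim follows from $\|\Pi_1N_\lambda\|^2=\frac12\E_{\pi\otimes\pi}\|N_\lambda-N'_\lambda\|_F^2$.
\end{proof}

\begin{lemma}[Overlap with the slowest direction]\label{lem:overlap}
If $d>3B$, then $\E_\pi(N_0)_{dd}\le2\lmin/\ell_{3B}$.
\end{lemma}

\begin{proof}
We have $N_0=W^\top(WW^\top)^{-1}W$ and $WW^\top\succeq K_d$. So $(N_0)_{dd}\le\frac{\lmin}Bg_d^\top K_d^{-1}g_d$.

Divide $\{1,\dots,d-1\}$ into consecutive groups of size $m=2B+1$, dropping any remainder. Let $V_j=\sum g_ig_i^\top$, summed over group $j$. The inverse Wishart mean is $\E V_j^{-1}=I/(m-B-1)=I/B$. By monotonicity of the eigenvalues,
\[
K_d\succeq\frac1B\sum_j\lambda_{jm}V_j,
\qquad
\sum_j\lambda_{jm}\ge\frac1m\sum_{i>m}\lambda_i\ge\ell_{3B}.
\]
Operator convexity of the inverse gives $\E K_d^{-1}\preceq I/\ell_{3B}$. Since $g_d$ is independent of $K_d$, we get $\E(N_0)_{dd}\le\lmin/\ell_{3B}$. Finally use $\E_\pi\le2\E$.
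\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Parameters.}
Let $b=2^{-12}B$, $\lambda=\max\{\lmax/\tau^2,\lmin,\ell_b\}$ and $k=k(\lambda)$. Then $k\le b+b\ell_b/\lambda\le2b=2^{-11}B$. Choose
\begin{equation}\label{eq:tuning}
h=\frac1{36\tau^2\lambda},\qquad
\gamma=\max\Bigl\{\frac{2^{11}k}{\tau B},\sqrt{h\lmin}\Bigr\},\qquad
\beta=1-\gamma,\qquad
\eta=\frac{(1+\beta)h}{\gamma}.
\end{equation}
We apply Proposition~\ref{prop:crit} with $z=1+\alpha_0$, where $\alpha_0=h\lmin/(4\gamma)$. Note that $4\alpha_0\le\gamma\le1/\tau$. It follows that $1-\beta z\ge\gamma/2$, $1-q_1\ge1/(2\tau)$ and $1-\beta q_1\le\gamma+1/\tau$. Hence
\begin{equation}\label{eq:coef}
\frac\gamma4\le\theta_0\le\theta_1\le\frac2\tau,\qquad
\epsilon_0\ge-\alpha_0\gamma,\qquad
\epsilon_1\ge\frac1{16\tau^2}\ge h\lambda .
\end{equation}
Also $\Tr(H)\le\max\{\lmax,\lambda\}\,k\le\tau^2\lambda k$, so $L\le18\tau^2\lambda$. Thus $Y\preceq I/2$ and $Z:=h(X+\lambda I)\preceq I$.

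\paragraph{Completing the square.}
Write $C=S+U$ with $S=\Pi_0C$, and let $\Delta=h(X-H)$. Since $U$ has mean zero, $\ip U{YS}=\ip U{\Delta S}$. Also $\Pi_1(YC)=\Pi_1(YU+\Delta S)$. Put $G_j=2\ip{\Pi_jC}{YC}-\|\Pi_j(YC)\|^2$. Using $Y\preceq I/2$,
\begin{align*}
G_0+G_1&\ge\ip C{YC}=\ip S{YS}+2\ip U{\Delta S}+\ip U{YU},\\
G_1&\ge2\ip U{YU}+2\ip U{\Delta S}-2\|YU\|^2-2\|\Delta S\|^2\\
&\ge\ip U{YU}+2\ip U{\Delta S}-2\|\Delta S\|^2 .
\end{align*}
In \eqref{eq:form}, drop the antisymmetric terms and bound $\|\Pi_j\sym(YC)\|$ by $\|\Pi_j(YC)\|$. Then write $\theta_0G_0+\theta_1G_1=\theta_0(G_0+G_1)+(\theta_1-\theta_0)G_1$. With \eqref{eq:coef}, this gives
\[
\mathcal Q_z(C)\ge\theta_0\bigl[\ip S{YS}-\alpha_0\gamma\|S\|^2\bigr]
+\theta_1\bigl[\ip U{ZU}+2\ip U{\Delta S}-2\|\Delta S\|^2\bigr].
\]
By \eqref{eq:mean} and $\alpha_0\gamma=h\lmin/4$, the first bracket is at least $\frac h4\Tr(SHS)$.

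For the second bracket, let $D=\ip{\Delta S}{Z^{-1}\Delta S}$. Then $\|\Delta S\|^2\le D$ and $2\ip U{\Delta S}\ge-\frac12\ip U{ZU}-2D$. So the bracket is at least $\frac12\ip U{ZU}-4D$. Lemma~\ref{lem:bias} and $\E_\pi\le2\E$ give $D\le\frac{8k}Bh\Tr(SHS)$. Altogether,
\[
\mathcal Q_z(C)\ge\Bigl(\frac\gamma{16}-\frac{64k}{\tau B}\Bigr)h\Tr(SHS)+\frac{\gamma h\lambda}8\|U\|^2
\ge\frac{\gamma h\lmin}{32}\|C\|^2\ge2\alpha_0^3\|C\|^2 .
\]

\paragraph{The rate.}
Proposition~\ref{prop:crit} now gives $1-s\ge\alpha_0/2$ and $\E\|e_t\|_2^2\le3\sqrt d\,\alpha_0^{-3}e^{-\alpha_0t/2}\|e_0\|_2^2$. It remains to check that
\[
\frac1{\alpha_0}=\max\Bigl\{\frac{72\,\tau\lambda k}{b\lmin},\ 24\,\tau\sqrt{\frac\lambda{\lmin}}\Bigr\}\le144\,F(b,\tau).
\]
If $\lambda=\lmax/\tau^2$, then $\tau\lambda k\le\Tr_{b,\tau}(H)$ and $\tau\sqrt{\lambda/\lmin}=\sqrt\kappa$. Otherwise $\lambda=\max\{\lmin,\ell_b\}$, and we use $k\le2b$ and $\tau\sqrt{\lambda/\lmin}\le\tau\lambda/\lmin\le F(b,\tau)$. \qed

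\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $(\eta,\beta)$ with $s<1$, and write
\[
\alpha=1-s,\qquad\gamma=1-\beta,\qquad r=\frac{1-\beta}{1-\beta p}\in(0,1].
\]
The ratio $r$ is small when the buffer remembers many batches. Lemma~\ref{lem:basic} gives $\alpha\le\gamma$, $\alpha\le1/\tau$ and $\eta\gamma L\le5$.

\paragraph{Step 1: constraints from the mean.}
For $z<s^{-1/2}$, the operator $I-z\mathcal M$ is invertible. With $Q=zP$, its Schur complement on the first $d$ coordinates is $Q(Q^{-1}+\beta Q-A)$. The second factor is self-adjoint, and it is positive for small $z$. By the continuity argument used for Proposition~\ref{prop:crit}, it is positive semidefinite at $z=s^{-1/2}$. At this $z$, and with $\phi(q)=(1-q)(1-\beta q)/q$, every $\mathbb R^d$-valued function $u$ satisfies
\[
\phi(z)\|\Pi_0u\|^2+\phi(pz)\|\Pi_1u\|^2+\eta\gamma\ip u{Xu}\ge0 .
\]
Since $s\ge\beta$, we have $-\phi(z)=(1-\sqrt s)(1-\beta/\sqrt s)\ge\alpha\gamma/4$. Since $s\ge p$, we have $p\le pz\le1$, so $\phi(pz)\le\phi(p)\le2\gamma/(\tau r)$. Therefore
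\begin{equation}\label{eq:first}
\frac\alpha4\|\Pi_0u\|^2\le\frac2{\tau r}\|\Pi_1u\|^2+\eta\ip u{Xu}.
\end{equation}

Let $v$ be the last coordinate vector. Taking $u=v$ and using \eqref{eq:mean} gives
\begin{equation}\label{eq:eta}
\alpha\le8\eta\lmin .
\end{equation}
Hence $\alpha^2\le\alpha\gamma\le40\lmin/L$, and so $1/\alpha\gtrsim\sqrt\kappa+\tau$. For $\beta=0$ we get $\alpha\le40\lmin/L$, which is the claim about SGD.

Next suppose $d>3B$. Take $u=(I-N_0)v$ and let $y=\E_\pi(N_0)_{dd}$. Then $Xu=0$, $\Pi_0u=(1-y)v$ and $\|\Pi_1u\|^2=y(1-y)$. If $y\le1/2$, then \eqref{eq:first} gives $\alpha\le16y/(\tau r)$. If $y>1/2$, the same bound follows from $\alpha\le1/\tau$. By Lemma~\ref{lem:overlap},
\begin{equation}\label{eq:null}
\frac1\alpha\ge\frac{\tau r\,\ell_{3B}}{32\lmin}.
\end{equation}
This also holds for $d\le3B$, where $\ell_{3B}=0$.

\paragraph{Step 2: constraints from the second moment.}
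From now on $\theta_j$ and $\epsilon_j$ are evaluated at $z=1$. Then $\epsilon_0=0$ and $\theta_0/\theta_1\le r$. Define
\[
\lambda_c=\frac{\epsilon_1}h=\frac{1-\beta^2p}{\tau p(1+\beta)\eta\gamma}.
\]
From $1/\tau\le1-\beta^2p\le(1+\beta)(1-\beta p)$ and $\eta\gamma L\le5$ we obtain
\[
\frac{\lmax}{\tau^2}\le\frac L{10\tau^2}\le\lambda_c\le\frac2{\tau\eta r}.
\]
Combining the upper bound with \eqref{eq:eta},
\begin{equation}\label{eq:lc}
\frac1\alpha\ge\frac{\tau r\lambda_c}{16\lmin}.
\end{equation}

For $\lambda\ge\lambda_c$, test \eqref{eq:form} on $C=I-N_\lambda$. Then $YC=h\lambda N_\lambda$ is symmetric and $\Pi_1C=-\Pi_1N_\lambda$. By Proposition~\ref{prop:crit},
\[
0\le\mathcal Q_1(C)\le2\theta_0h\lambda\Tr(\bar N-\bar N^2)+\theta_1(\epsilon_1-2h\lambda)\|\Pi_1N_\lambda\|^2 .
\]
Since $\epsilon_1\le h\lambda$, this gives
\begin{equation}\label{eq:key}
\|\Pi_1N_\lambda\|^2\le2r\Tr(\bar N-\bar N^2).
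\end{equation}
Suppose also that $k(\lambda)\le B/12$. Let $x\ge\lambda$ attain the maximum in $f^\sharp(\lambda)$. Then $k(x)\le B/12$ and $f(x)=f^\sharp(x)=f^\sharp(\lambda)>0$. Applying \eqref{eq:key} and Lemma~\ref{lem:var} at $x$, with $\omega=\omega(\tau)$, we find
\begin{equation}\label{eq:r}
r\gtrsim\frac{f^\sharp(\lambda)}B\ge\frac{k(\lambda)}{\omega B}
\qquad\text{whenever $\lambda\ge\lambda_c$ and $k(\lambda)\le B/12$.}
\end{equation}

\paragraph{Step 3: combining the constraints.}
First suppose $k(\lambda_c)\le B/12$. Then \eqref{eq:lc} and \eqref{eq:r} give
\[
\frac1\alpha\gtrsim\frac{\tau\lambda_ck(\lambda_c)}{\omega B\lmin}
=\frac{\sum_i\min\{\tau\lambda_i,\tau\lambda_c\}}{\omega B\lmin}
\ge\frac{\Tr_{3B,\tau}(H)}{\omega B\lmin}.
\]
The last step uses $\tau\lambda_c\ge\lmax/\tau$, and $\lambda_i\le\lambda_c$ for $i>B/12$.

Otherwise, some $\lambda>\lambda_c$ has $k(\lambda)=B/12$, and \eqref{eq:r} gives $r\gtrsim1/\omega$. By \eqref{eq:null} and \eqref{eq:lc},
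\[
\frac1\alpha\gtrsim\frac{\lmax/\tau+\tau\ell_{3B}}{\omega\lmin}\ge\frac{\Tr_{3B,\tau}(H)}{3\omega B\lmin}.
\]
In both cases, adding the bound $1/\alpha\gtrsim\sqrt\kappa+\tau$ proves the main claim, given that $\omega\ge1$.

It remains to bound $\omega$. For $\lambda\ge\lmax$ we have $k=f=f^\sharp$, so $\omega\ge1$. For $\lmax/\tau^2\le\lambda<\lmax$, integration term by term gives
\[
k(\lambda)=f(\lmax)+\int_{\max\{\lambda,\lmin\}}^{\lmax}f(x)\frac{dx}x
\le\bigl(1+\log\min\{\tau^2,\kappa\}\bigr)f^\sharp(\lambda).
\]
This completes the proof. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:frontier}]
For the lower bound, let $b=3B$. If $\tau\le\sqrt\kappa$, then $\Tr_{b,\tau}(H)\ge\lmin G(H)$. If $\tau>\sqrt\kappa$, then $bF(b,\tau)\ge b\tau+\tau(d-b)_+\ge d\sqrt\kappa\ge G(H)$. In both cases Theorem~\ref{thm:lower} gives $B/\alpha(B,\tau)\gtrsim G(H)/\omega(\tau)$.

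For the upper bound, let $u$ attain the minimum and put $k=k(\lmax/u^2)\ge1$. Then $G(H)=\kappa k/u\ge k\sqrt\kappa$. Take $b=\lceil k\rceil$, $B=2^{12}b$ and $\tau=2u$. Every $i>b$ has $\lambda_i\le\lmax/u^2$, so $\Tr_{b,\tau}(H)\le2\lmin G(H)$. Thus $bF(b,\tau)\le3b\sqrt\kappa+2G(H)\le8G(H)$, and Theorem~\ref{thm:upper} applies.

For the spiked spectrum, $G(H)=\min_u\{\kappa/u+(d-1)u\}\asymp\sqrt{\kappa d}$. For $\lambda<\lmax$ we have $k(\lambda)\le f(\lmax)+f(\max\{\lambda,\lmin\})$, so $\omega\le2$. Finally, $F(1,2\sqrt{\kappa/d})\lesssim\sqrt{\kappa d}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Suppose $n=n(\lambda)\ge1$ and let $x=\lambda_{\lceil n/2\rceil}>\lambda$. Then $f(x)\ge\frac n2\lambda_n/x\gtrsim n$. So $k(\lambda)\lesssim f^\sharp(\lambda)$ for all $\lambda$, that is, $\omega\asymp1$.

Let $b\in\{2^{-12}B,3B\}$. We have
\[
\Tr_{b,\tau}(H)\asymp\sum_{i=1}^d\min\{\tau i^{-a},\tau^{-1}\}+\tau\sum_{i>b}\lambda_i\lesssim\tau^{2/a-1}+\tau B^{1-a}.
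\]
For $B\le d/6$ this is sharp. Indeed, the second term on the left has order $\tau B^{1-a}$. The first has order $\tau^{2/a-1}$ when $\tau\le d^{a/2}$, and for larger $\tau$ we have $\tau^{2/a-1}\le\tau B^{1-a}$. Since also $\tau\le\tau(d/B)^a$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the first formula.

For $a\le2$ that formula is nondecreasing in $\tau$. For $a>2$ its last two terms balance at $\tau\asymp B^{a/2}$. This proves the second formula for $B\le d/6$. For $B>d/6$ the claimed order is $d^{a/2}\asymp\sqrt\kappa$, which is a lower bound by Theorem~\ref{thm:lower}. The displayed upper bound attains it with $\tau=2$ if $a\le2$, and with $\tau=2d^{a/2}$ if $a>2$.
\end{proof}

\end{document}
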